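# Short Proofs in Risk Sensitive Filtering: The Gaussian Recursion with Random Delays and a Corrected Delay-Free Stability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiwari and Bhaumik derived a risk sensitive filter for measurements with a random one step delay, and stated a stability theorem for the delay-free risk sensitive Kalman filter (RSKF). Under their independence and Gaussian approximations, we obtain the filter by conditioning on the delay. For stability, one scalar induction bounds the RSKF covariance in terms of the nominal Gramians. Under uniform complete observability and controllability, the bound is uniform if the risk parameter stays below a fixed fraction, less than one, of its admissible limit. It needs no condition on the model uncertainty. A scalar example shows that the stability theorem as printed, without such a margin, is false. We also bound the actual mean square error when either the margin holds and the actual state is bounded, or the estimates are bounded, both in mean square.

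## 1 Introduction

The Kalman filter is the minimum variance estimator for a known linear Gaussian model [1]. When measurements arrive with random delays, a common remedy is to compute the moments of the received measurement and apply a Gaussian update [2,3]. When the model is uncertain, one can replace the quadratic cost with an exponential one, which leads to the RSKF [4].

Tiwari and Bhaumik [5] combine the two settings and give two principal results. The first is a closed form recursion (their Theorems 1 and 4, with Lemmas 2 and 3). Its derivation runs the dynamics backwards, expands the innovation term by term, inverts a block matrix and completes a square. The second is uniform boundedness of the RSKF error covariance (their Theorem 5). Its proof compares the RSKF with a windowed least squares estimator and then absorbs a perturbation term. A theorem of the same form is stated for singular systems in [6].

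Comparison with an auxiliary estimator is the classical method for the Kalman filter [7,8], and a recursive variant appears in [9]. It relies on the minimum variance property, which the RSKF generally lacks. For time invariant models, contraction arguments give convergence of risk sensitive Riccati recursions at sufficiently small risk levels [10,11].

The closest antecedent of our argument is a lemma of Battistelli and Chisci [12]: prediction retains a fixed fraction of any bounded information matrix. We apply this idea, with an explicit constant, to partial sums of the observability Gramian. Risk sensitivity then costs one scalar factor per step. No result from these works is needed in our proofs.

The contributions are as follows.

1. The recursion of [5] is derived in full, under the approximations made there, from standard conditional moments (Theorem 1).
2. The RSKF covariance is bounded by a short induction (Theorem 2). Under the Gramian conditions of [5], it is uniformly bounded if the risk parameter keeps a relative margin from its limit, or is bounded away from zero.
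3. Under the same Gramian conditions, the actual error is bounded in mean square if the margin holds and the actual state is bounded, or if the estimates are bounded (Theorem 3).
4. Theorem 5 of [5] is shown to fail as printed, so a verbatim proof is impossible. Theorems 2 and 3 are corrected forms for the two meanings that "error covariance" has there.

Section 2 fixes the model and Section 3 derives the filter. Section 4 treats stability, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Risk sensitive framework with randomly delayed measurements

Consider the system

$$
\begin{aligned}
x_k&=(A_{k-1}+\Delta A_{k-1})x_{k-1}+w_{k-1},\\
z_k&=C_kx_k+v_k,\\
y_k&=(1-\beta_k)z_k+\beta_kz_{k-1},
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$. The variables $x_0\sim\mathcal N(\hat x_{0|0},\Sigma_{0|0})$, $w_k\sim\mathcal N(0,Q_k)$, $v_k\sim\mathcal N(0,R_k)$ and $\beta_k\sim\mathrm{Bernoulli}(\alpha_k)$ are mutually independent, with $\Sigma_{0|0}>0$, $Q_k\ge0$ and $R_k>0$. The matrices $A_k$ and $A_k+\Delta A_k$ are deterministic, invertible and uniformly bounded. The filter uses the nominal model, $\Delta A_k=0$.

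We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The weight $\mu_{1,k}\ge0$ on past errors in [5] is abbreviated to $\mu_k$. The weight on the present error is $\mu_{2,k}>0$.

### 2.1 Approach

Up to normalization, the information state $\sigma_k$ of [5] starts from the density of $x_0$ and evolves in two steps.

**(F1) Prediction.** Give $x_{k-1}$ the density proportional to
$$\exp(\mu_{k-1}|x-\hat x_{k-1|k-1}|^2)\,\sigma_{k-1}(x).$$
Generate $(x_k,y_k)$ by the nominal model, with $x_{k-1},w_{k-1},v_{k-1},v_k,\beta_k$ independent.

**(F2) Update.** Replace the law of $(x_k,y_k)$ by the Gaussian law with the same mean and covariance. Let $\sigma_k$ be the resulting conditional density of $x_k$ given $y_k$.

The estimate is to minimize
$$J_k(a)=\int \exp(\mu_{2,k}|x-a|^2)\,\sigma_k(x)\,dx.$$

**Remark 1.** Step (F1) ignores what past measurements reveal about $v_{k-1}$, and (F2) replaces a Gaussian mixture by one Gaussian. Both approximations are made in [5], in Section 2.2 and in the proof of Theorem 4, respectively. Both steps are exact when there are no delays.

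## 3 The filter for a linear Gaussian system with randomly delayed measurements

**Theorem 1.** *Assume (F1) and (F2). Let $\sigma_{k-1}=\mathcal N(\hat x_{k-1|k-1},\Sigma_{k-1|k-1})$, where $\Sigma_{k-1|k-1}>0$ and $2\mu_{k-1}\Sigma_{k-1|k-1}<I$. Put*

$$V=(\Sigma_{k-1|k-1}^{-1}-2\mu_{k-1}I)^{-1},\qquad d=(C_kA_{k-1}-C_{k-1})\hat x_{k-1|k-1}.$$

*The predicted state is Gaussian, with mean and covariance*

$$\hat x_{k|k-1}=A_{k-1}\hat x_{k-1|k-1},\qquad \Sigma_{k|k-1}=A_{k-1}VA_{k-1}^\top+Q_{k-1}.\tag{2}$$

*The measurement moments are*

$$
\begin{aligned}
\hat y_k&=(1-\alpha_k)C_k\hat x_{k|k-1}+\alpha_kC_{k-1}\hat x_{k-1|k-1},\\
\Sigma_k^{xy}&=(1-\alpha_k)\Sigma_{k|k-1}C_k^\top+\alpha_kA_{k-1}VC_{k-1}^\top,\\
\Sigma_k^{yy}&=(1-\alpha_k)(C_k\Sigma_{k|k-1}C_k^\top+R_k)\\
&\quad+\alpha_k(C_{k-1}VC_{k-1}^\top+R_{k-1})+\alpha_k(1-\alpha_k)dd^\top.
\end{aligned}\tag{3}
$$

*With $K_k=\Sigma_k^{xy}(\Sigma_k^{yy})^{-1}$, the density $\sigma_k$ is Gaussian, with mean and covariance*

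$$\hat x_{k|k}=\hat x_{k|k-1}+K_k(y_k-\hat y_k),\qquad \Sigma_{k|k}=\Sigma_{k|k-1}-K_k(\Sigma_k^{xy})^\top>0.\tag{4}$$

*If $2\mu_{2,k}\Sigma_{k|k}<I$, so that $J_k$ is finite, then $\hat x_{k|k}$ is its unique minimizer.*

**Proof.** The exponential weight in (F1) keeps the mean and subtracts $2\mu_{k-1}I$ from the inverse covariance. Thus $x_{k-1}\sim\mathcal N(\hat x_{k-1|k-1},V)$, which gives (2).

Given $\beta_k$, the measurement is either $C_kx_k+v_k$ or $C_{k-1}x_{k-1}+v_{k-1}$. Its two conditional means differ by $d$, while the mean of $x_k$ does not depend on $\beta_k$. The laws of total expectation and total covariance give (3).

The vector $r=x_k-\hat x_{k|k-1}-K_k(y_k-\hat y_k)$ has mean zero and covariance $\Sigma_{k|k}$, and is uncorrelated with $y_k$. Under (F2) it is Gaussian and independent of $y_k$, which gives the formulas in (4).

For positivity, let $a\ne0$. If $K_k^\top a\neq0$, the measurement noise alone gives $a^\top r$ positive variance. Otherwise its variance is $a^\top\Sigma_{k|k-1}a>0$. Finally, $J_k$ is strictly convex and symmetric about $\hat x_{k|k}$, so that point is its unique minimizer. ∎

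**Remark 2.** The formulas in Lemmas 2 and 3 of [5] are (3) written with $\theta=C_{k-1}A_{k-1}^{-1}$. Indeed, (2) gives

$$
\begin{aligned}
A_{k-1}VC_{k-1}^\top&=(\Sigma_{k|k-1}-Q_{k-1})\theta^\top,\\
C_{k-1}VC_{k-1}^\top&=\theta(\Sigma_{k|k-1}-Q_{k-1})\theta^\top,\\
d&=(C_k-\theta)\hat x_{k|k-1}.
\end{aligned}
$$

## 4 Stability of the risk sensitive Kalman filter

From now on $\alpha_k=0$, as in Theorem 5 of [5], and the $\mu_k$ are deterministic. Write $P_k=\Sigma_{k|k}$, $M_k=\Sigma_{k|k-1}$ and $S_k=C_k^\top R_k^{-1}C_k$. By the matrix inversion lemma, Theorem 1 becomes

$$
\begin{aligned}
V_k&=(P_k^{-1}-2\mu_kI)^{-1},\\
M_{k+1}&=A_kV_kA_k^\top+Q_k,\\
P_{k+1}^{-1}&=M_{k+1}^{-1}+S_{k+1},
\end{aligned}\tag{5}
$$

with gain $K_k=P_kC_k^\top R_k^{-1}$.

For $i\le k$, put $A_{k,i}=A_{k-1}\cdots A_i$ and $A_{i,k}=A_{k,i}^{-1}$, with $A_{k,k}=I$. Fix a window length $l\ge1$. The nominal Gramians are

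$$O_k=\sum_{i=k-l}^{k}A_{i,k}^\top S_iA_{i,k},\qquad U_k=\sum_{i=k-l}^{k-1}A_{k,i+1}Q_iA_{k,i+1}^\top.$$

The transposes in $U_k$ are placed so that it is the covariance of the accumulated process noise, which is how Appendix B of [5] uses it. Uniform complete observability and controllability mean that, for positive constants,

$$\kappa_3I\le O_k\le\kappa_4I,\qquad \kappa_5I\le U_k\le\kappa_6I\qquad(k\ge l).\tag{6}$$

In [5], these bounds are imposed on the actual model and are taken to cover the nominal model too (Remark 9 there). The nominal state is also assumed bounded. Theorem 5 of [5] then asserts that the error covariance is uniformly bounded if $P_0>0$, $2\mu_kP_k<I$ and $-I<O_k^{-1}\Delta O_k<I$. Here

$$\Delta O_k=\sum_{i=k-l}^kA_{i,k}^\top S_i(\tilde A_{i,k}-A_{i,k}),$$

and $\tilde A_{i,k}$ is the transition matrix of the actual model. The argument there uses one symbol for $P_k$ and for the covariance of the actual error. These differ in general, so we treat them in turn.

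### 4.1 Boundedness of the filter covariance

The margin we use is the uniform version of $2\mu_kP_k<I$:

$$2\mu_kP_k\le\rho I\quad\text{for some }\rho<1\text{ and all }k.\tag{7}$$

**Theorem 2.** *Let $P_0>0$ and $2\mu_kP_k<I$ for all $k$, and put $\gamma_k=(1-2\mu_k\|P_k\|)^{-1}$. For every $k>l$ with $O_k>0$,*

$$P_k\le\gamma_{k-l}\cdots\gamma_{k-1}\,\bigl(1+\operatorname{tr}(O_kU_k)\bigr)\,O_k^{-1}.\tag{8}$$

*In particular, (6) and (7) imply $\sup_k\|P_k\|<\infty$, with*

$$P_k\le\frac{1+n\kappa_4\kappa_6}{(1-\rho)^l\kappa_3}\,I\qquad(k>l).$$

*The sequence $P_k$ is also bounded, without (6) or (7), if $\inf_k\mu_k>0$.*

**Proof.** Diagonalizing $P_i$ shows that $P_i\le V_i\le\gamma_iP_i$. Fix $k$ and use the coordinates $A_{k,i}x_i$ at each time $i\le k$, keeping the numbers $\gamma_i$. This leaves $P_k$, $O_k$ and $U_k$ unchanged and turns each $A_i$ into $I$. Over the window we now have $O_k=\sum S_i$, $U_k=\sum Q_i$ and

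$$P_i+Q_i\le M_{i+1}\le\gamma_iP_i+Q_i,\qquad P_{i+1}^{-1}=M_{i+1}^{-1}+S_{i+1}.\tag{9}$$

For $X>0$ and $T\ge0$,

$$T\le cX^{-1}\iff T^{1/2}XT^{1/2}\le cI,\tag{10}$$

because both sides say that $\|X^{1/2}T^{1/2}\|^2\le c$.

Let $T_i=S_{k-l}+\dots+S_i$, so that $T_i\le O_k$. We claim that

$$T_i\le c_iP_i^{-1},\qquad\text{where }c_{k-l}=1,\quad c_{i+1}=\gamma_ic_i+\operatorname{tr}(O_kQ_i).$$

For $i=k-l\ge1$, this is $S_i\le P_i^{-1}$. If it holds at $i<k$, then (9) and (10) give

$$T_i^{1/2}M_{i+1}T_i^{1/2}\le\bigl(\gamma_ic_i+\operatorname{tr}(T_iQ_i)\bigr)I\le c_{i+1}I.$$

Hence $T_i\le c_{i+1}M_{i+1}^{-1}$. Adding $S_{i+1}\le c_{i+1}S_{i+1}$ proves the claim at $i+1$.

At $i=k$ we obtain $P_k\le c_kO_k^{-1}$. Since every $\gamma_i\ge1$, we have $c_k\le\gamma_{k-l}\cdots\gamma_{k-1}(1+\operatorname{tr}(O_kU_k))$, which proves (8). Under (7), $\gamma_i\le(1-\rho)^{-1}$, and (6) gives the uniform bound. The last assertion follows from $P_k<(2\mu_k)^{-1}I$. ∎

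**Remark 3.** The proof does not use the condition on $\Delta O_k$, any bound on the state, or $\kappa_5$. Under (6), Theorem 2 covers every admissible constant risk parameter, including zero.

**Remark 4.** Section 3.2 of [5] recommends keeping $\mu_k$ some distance below its limit $1/(2\|P_k\|)$, but Theorem 5 there omits this requirement. A fixed relative distance is exactly (7). A fixed absolute distance $\varepsilon$ gives $\|P_k\|\le1/(2\varepsilon)$ at once.

### 4.2 Boundedness of the error under model uncertainty

The matrix $P_k$ does not depend on $\Delta A_k$, but the error $e_k=x_k-\hat x_{k|k}$ on the actual system does.

**Theorem 3.** *Let the nominal and actual models satisfy (6), and let $P_0>0$ and $2\mu_kP_k<I$ for all $k$. Then $\sup_k\mathbb E|e_k|^2<\infty$ in each of the following cases:*

*(a) the margin (7) holds and $\sup_k\mathbb E|\Delta A_kx_k|^2<\infty$;*

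*(b) $\sup_k\mathbb E|\hat x_{k|k}|^2<\infty$.*

**Proof.** The proof is given in Appendix A. ∎

**Remark 5.** The moment condition in (a) holds if the actual state is bounded in mean square, or if $\Delta A_k=0$. Case (b) needs no margin. It corresponds to the last step of Appendix B in [5], which uses a bound on the estimate. Neither case restricts $\Delta O_k$.

## 5 Counterexamples

Both examples are scalar, with $A_k=1/2$, $Q_k=R_k=P_0=1$ and $l=1$. The nominal state is therefore bounded in mean square, and $U_k=1$.

### 5.1 Problem 1: no margin

Let $\Delta A_k=0$. Take $C_k=1$ for even $k$ and $C_k=1/(k+1)$ for odd $k$. Then $O_k=C_k^2+4C_{k-1}^2\in[1,5]$ and $\Delta O_k=0$. Choose

$$2\mu_{k-1}=\frac1{P_{k-1}}-\frac1{4k(k+2)}\qquad(k\ge1).$$

By (5), $V_{k-1}=4k(k+2)$ and $M_k=(k+1)^2$. Hence $P_{k-1}\le k^2$ and $0<2\mu_{k-1}P_{k-1}<1$, so the hypotheses of Theorem 5 of [5] hold. For odd $k$, however,

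$$P_k=\frac{(k+1)^2}{2},\qquad \mathbb E e_k^2\ge K_k^2R_k=\frac{(k+1)^2}{4}.$$

Thus both $P_k$ and the actual error variance are unbounded.

If instead $C_k=0$ for odd $k$, the same rule for $\mu_k$ gives $P_k=(k+1)^2$ at those times. All gains then lie in $[0,1]$, so $|\hat x_{k|k}|\le\frac12|\hat x_{k-1|k-1}|+|z_k|$, and the estimates are bounded in mean square. Bounded estimates therefore cannot replace (7) in Theorem 2.

### 5.2 Problem 2: only the nominal state is bounded

Let $\Delta A_k=3/2$, $C_k=1$ and $\mu_k=0$. Both models satisfy (6), the margin (7) holds, and $O_k^{-1}\Delta O_k=-3/5$. The error obeys

$$e_k=(1-K_k)\left(\tfrac12e_{k-1}+\tfrac32x_{k-1}+w_{k-1}\right)-K_kv_k.$$

Since $P_k\le1$, we have $M_k\le5/4$ and $1-K_k=1/(1+M_k)\ge4/9$. A mean square bound on $e_k$ would thus give one on $x_k$. This is impossible, because $x_k=2x_{k-1}+w_{k-1}$. Boundedness of the nominal state therefore cannot replace the moment condition in Theorem 3(a).

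## 6 Conclusion

Under the approximations of [5], the delayed risk sensitive filter follows from conditioning on the delay. The covariance bound for the delay-free filter reduces to the scalar recursion $c_{i+1}=\gamma_ic_i+\operatorname{tr}(O_kQ_i)$. This bound is uniform under the Gramian conditions and a margin on the risk parameter, and the margin cannot simply be dropped. Stability of the filter with delays, which [5] leaves at the level of a conjecture, is not addressed here.

## Appendix A. Proof of Theorem 3

We use the classical Lyapunov function $e^\top P_k^{-1}e$ [7,8]. Put

$$L_k=I-K_kC_k=I-P_kS_k=P_kM_k^{-1},$$

and let $F_k=L_kA_{k-1}$ and $\Phi_k=F_k\cdots F_{k-l+1}$. From (5),

$$P_k=L_kM_kL_k^\top+K_kR_kK_k^\top\ge F_kP_{k-1}F_k^\top.\tag{A.1}$$

Both cases rest on the following inequality, which does not need (7):

$$P_k\ge\Phi_kP_{k-l}\Phi_k^\top+\delta I\quad(k\ge l),\qquad \delta=\frac{\kappa_5}{1+n\kappa_4\kappa_6}.\tag{A.2}$$

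To prove it, use the coordinates of (9), which leave both sides unchanged. Given a vector $p_k$, define $p_{i-1}=L_i^\top p_i$ and $u_i=R_i^{1/2}K_i^\top p_i$ for $k-l<i\le k$. Then $p_{k-l}=\Phi_k^\top p_k$. Set

$$a^2=\sum_{j=k-l}^{k-1}|Q_j^{1/2}p_j|^2,\qquad b^2=\sum_{i=k-l+1}^k|u_i|^2.$$

By (A.1) and (9), $p_i^\top P_ip_i\ge p_{i-1}^\top(P_{i-1}+Q_{i-1})p_{i-1}+|u_i|^2$. Summing over $i$ gives

$$p_k^\top(P_k-\Phi_kP_{k-l}\Phi_k^\top)p_k\ge a^2+b^2.$$

Also $p_k-p_j=\sum_{i=j+1}^kC_i^\top R_i^{-1/2}u_i$, so the Cauchy–Schwarz inequality gives

$$|Q_j^{1/2}(p_k-p_j)|^2\le b^2\sum_{i=j+1}^k\operatorname{tr}(S_iQ_j)\le b^2\operatorname{tr}(O_kQ_j).$$

Sum over $j$, then apply the triangle and Cauchy–Schwarz inequalities:

$$p_k^\top U_kp_k\le\Bigl(a+b\sqrt{\operatorname{tr}(O_kU_k)}\Bigr)^2\le\bigl(1+\operatorname{tr}(O_kU_k)\bigr)(a^2+b^2).$$

With (6), this proves (A.2). In particular, $M_k^{-1}\le P_k^{-1}$ are uniformly bounded. So are $S_k$ and $Q_k$, by (6).

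*Case (a).* Theorem 2 gives $P_k\le\bar pI$ for some $\bar p$. The error satisfies

$$e_k=F_ke_{k-1}+g_k,\qquad g_k=L_k(w_{k-1}+\Delta A_{k-1}x_{k-1})-K_kv_k.$$

The matrices $L_k=I-P_kS_k$ are bounded and $K_kR_kK_k^\top\le P_k$. Hence $G^2=\sup_k\mathbb E[g_k^\top P_k^{-1}g_k]$ is finite. By (A.1) and (A.2),

$$\|P_k^{-1/2}F_kP_{k-1}^{1/2}\|\le1,\qquad\|P_k^{-1/2}\Phi_kP_{k-l}^{1/2}\|^2\le1-\delta/\bar p.$$

For $\varepsilon_k=(\mathbb E[e_k^\top P_k^{-1}e_k])^{1/2}$, the triangle inequality therefore gives

$$\varepsilon_k\le\sqrt{1-\delta/\bar p}\;\varepsilon_{k-l}+lG.$$

Thus $\varepsilon_k$ is bounded, and so is $\mathbb E|e_k|^2\le\bar p\,\varepsilon_k^2$.

*Case (b).* Multiplying the update $\hat x_{k|k}=F_k\hat x_{k-1|k-1}+K_kz_k$ by $P_k^{-1}$ gives

$$S_kx_k=P_k^{-1}\hat x_{k|k}-M_k^{-1}A_{k-1}\hat x_{k-1|k-1}-C_k^\top R_k^{-1}v_k.$$

The last term has covariance $S_k$, so $S_kx_k$ is bounded in mean square.

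For $k-l\le i\le k$, write $x_k=\tilde A_{k,i}x_i+s_i$, where $s_i$ is the process noise accumulated from time $i$ to time $k$. The bounds (6) for the actual model give $\mathbb E|s_i|^2\le n\kappa_6$ and

$$\kappa_3|x_k|^2\le\sum_{i=k-l}^k|S_i^{1/2}\tilde A_{i,k}x_k|^2\le2\sum_{i=k-l}^k\bigl(x_i^\top S_ix_i+\kappa_4|s_i|^2\bigr).$$

Let $m_k=\max_{i\le k}(\mathbb E|x_i|^2)^{1/2}$, which is finite. Then $\mathbb E[x_i^\top S_ix_i]\le m_k(\mathbb E|S_ix_i|^2)^{1/2}$ for $i\le k$. Taking expectations above, and then the maximum over times up to $k$, gives $m_k^2\le c(m_k+1)$ with $c$ independent of $k$. Hence $x_k$ is bounded in mean square, and so is $e_k=x_k-\hat x_{k|k}$. ∎
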